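# Near-Efficient Causal Identification Formulas Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit that selects among identification formulas can do no better than its best arm. This paper determines how good that arm can be, in the worst case, as a function of the size of the formulas on offer. We consider positive distributions on finite alphabets and measure excess variance over an estimator that fully exploits the conditional independences of the causal graph. Let $\gamma$ bound the spectral gap of these constraints from below, and let $\kappa=\gamma^{-1/2}\log(1/\epsilon)$. For every graph and every starting formula, we construct one do-calculus formula of length $e^{O(\kappa)}$ and summation depth $O(\log(2+\kappa))$ whose excess variance is at most $\epsilon$ times the starting variance.

For small $\gamma$ and $\epsilon$, we prove matching lower bounds on a fixed graph with six observed variables, even when the formula is chosen with knowledge of the distribution. The length bound concerns subtraction-free formulas written out in full, and uses distributions with weak overlap. The depth bound allows arbitrary operations that do not name covariate values, and holds under randomization. In particular, on this graph the best of all formulas of length $L$ has worst-case relative excess variance $L^{-\Theta(\sqrt\gamma)}$, up to constant factors.

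## 1 Introduction

An investigator who wants to estimate a causal effect from observational data can often derive many formulas for it from the causal graph. These formulas agree in the population, but their estimators can have very different variances. Malek and Chiappa [9] treat each formula as an arm of a bandit and search for the one with the lowest cost-adjusted asymptotic variance. Their guarantee is relative to the formulas supplied, so the outcome can be improved by supplying more elaborate ones. We ask how elaborate the formulas must be to obtain a given improvement.

Without hidden variables, short formulas suffice. The best adjustment set can be read from the graph [12], and the g-formula is semiparametrically efficient [6]. With hidden variables, explicit efficient influence functions are known for special classes of graphs [1]. Recent work treats more general graphs by projecting an influence function onto one constraint after another [2, 10, 11], or by computing the projection on a finite state space [14]. These results produce better estimators. They do not say how large an identification formula must be to match them, and we know of no earlier bound of this kind.

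Our answer is stated in terms of the spectral gap $\gamma$ that governs the convergence of the projections. A direct translation of alternating projections into a formula gives length $\exp(O(\gamma^{-1}\log(1/\epsilon)))$. We reduce the exponent to $\gamma^{-1/2}\log(1/\epsilon)$ using only products, quotients and marginalization.

Our main result is that this exponent is optimal, however the formula is derived. The example is a probability table with $O(\kappa^2)$ entries. On this table, an influence function of the required accuracy can be computed with $O(\kappa)$ conditional expectations, yet every subtraction-free formula of that accuracy has length $e^{\Omega(\kappa)}$. The lower bound lets the formula depend on the distribution, while the upper bound uses one formula fixed in advance. Selection from data can therefore improve the worst-case exponent by at most a constant factor.

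Section 2 defines formulas, their size, and the benchmark. Section 3 constructs near-efficient formulas. Section 4 gives the lower bounds, and Section 5 draws the consequences for bandit selection. Complete proofs are in Appendix A.

## 2 Identification Formulas and Their Variances

Let $\mathcal G$ be a causal DAG whose hidden variables are unrestricted. The observed vector $W$ takes finitely many values and includes a binary exposure $X$ and a binary outcome $Y$. A *law* is a strictly positive distribution $p$ of $W$ generated by $\mathcal G$. The target is $\tau=\mu_{\mathrm{do}(1)}-\mu_{\mathrm{do}(0)}$, where $\mu_{\mathrm{do}(x)}=\mathbb P(Y=1\mid \mathrm{do}(x))$.

**Definition 1.** *A* do-calculus formula *is built from marginals of $p$ by products, quotients, and summation over the values of a variable. It may name values of $X$ and $Y$, but not of the covariates. We consider two larger classes.*

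- *A* subtraction-free formula *may also use addition, positive constants, and named values of any variable.*
- *A* closed form *may also use real constants, equality tests between indices, and arbitrary functions of finitely many subexpressions. It must be differentiable in $p$ and may not name covariate values.*

*The* length *of a formula is the number of occurrences of marginals in it. Powers are written out, and the body of a summation is counted once. The* depth *is the largest number of nested summation signs, with marginals regarded as sums of table entries.*

A do-calculus or subtraction-free formula *for $\tau$* is the difference of two such formulas that equal $\mu_{\mathrm{do}(1)}$ and $\mu_{\mathrm{do}(0)}$ at every law. Its length is the total of the two. A closed form for $\tau$ equals $\tau$ at every law. Our lower bounds only require these equalities on the alphabets of the example.

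By the delta method, the plug-in estimator of a formula $F$ is asymptotically linear, with influence function and asymptotic variance
$$\phi_F(w)=\frac{d}{dt}F\big((1-t)p+t\delta_w\big)\Big|_{t=0},\qquad \sigma_F^2=\mathbb E[\phi_F^2].$$
For an adjustment formula, $\phi_F$ is the influence function of the augmented inverse probability weighted estimator. We fix a starting do-calculus formula $F_0$, with influence function $\phi_0$ and variance $\sigma_0^2$.

**The Benchmark.** Fix a list of conditional independences $\mathcal A_j\perp\mathcal B_j\mid\mathcal C_j$, $j\in[J]$, implied by $\mathcal G$. Write $E_{\mathcal S}$ for conditional expectation given the variables $\mathcal S$. At every law,
$$Q_j=E_{\mathcal A_j\mathcal B_j\mathcal C_j}-E_{\mathcal A_j\mathcal C_j}-E_{\mathcal B_j\mathcal C_j}+E_{\mathcal C_j}$$
is an orthogonal projection in $L^2(p)$. Let $N$ be the sum of the ranges of the $Q_j$. Let $\phi_*$ be the projection of $\phi_0$ onto $N^\perp$, and put $\sigma_*^2=\mathbb E[\phi_*^2]$. This is the limit of the alternating projections of [2, 11].

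**Definition 2.** *A law has* gap at least $\gamma$ *if $\sum_j\|Q_jf\|^2\ge\gamma\|f\|^2$ for all $f\in N$. A formula is* $\epsilon$-efficient *at a law if $\sigma_F^2\le\sigma_*^2+\epsilon\sigma_0^2$.*

Throughout, $\kappa=\gamma^{-1/2}\log(1/\epsilon)$.

## 3 Near-Efficient Do-Calculus Formulas

**Theorem 1.** *There is a constant $C$, depending only on $\mathcal G$, $J$ and $F_0$, with the following property. For all $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$, some do-calculus formula for $\tau$ has length at most $e^{C\kappa}$, has depth at most $C\log(2+\kappa)$, and is $\epsilon$-efficient at every law with gap at least $\gamma$, on all finite alphabets.*

*Proof Outline.* Each independence supplies a ratio of marginals that equals one on the model. We multiply $p$ by conditional averages of these ratios, in the spirit of iterative proportional fitting [3]. This preserves the value of $F_0$ and applies a polynomial in the $Q_j$ to its influence function.

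Products and quotients supply integer coefficients, so the usual rescaled Chebyshev polynomials [5] are unavailable. Viète's product of cosines gives the same acceleration with integer coefficients. $\square$

## 4 Lower Bounds

### 4.1 A Graph with Six Observed Variables

The graph $\mathcal G_0$ has baseline covariates $A,B,Z$, a mediator $M$, and one hidden variable $U$. Its links are
$$A\to B,\qquad \{A,B\}\to X,\qquad \{A,U\}\to Z,\qquad \{B,X,U\}\to M,$$
together with links into $Y$ from all other observed variables.

Put $S=(B,X)$. We use the two independences $Z\perp S\mid A$ and $M\perp A\mid S$, and take $F_0$ to be adjustment for $\{A,B\}$. We call a value $a$ a *row*, a value $s$ a *column*, and a pair $(a,s)$ a *cell*.

The variables $(A,S,Z,M)$ form a Bell scenario. The next lemma is a version for $\mathcal G_0$ of the description of influence functions in [11].

**Lemma 1.** *On $\mathcal G_0$, the ranges of $Q_1$ and $Q_2$ consist of the functions*
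$$n_1=\frac{f_{AS}(Z)}{p(A,S)}\qquad\text{and}\qquad n_2=\frac{h_{AS}(M)}{p(A,S)},$$
*where $f_{as},h_{as}$ have mean zero in their cell, $\sum_sf_{as}=0$ and $\sum_ah_{as}=0$. Moreover:*

1. *Every differentiable functional $F$ that equals $\tau$ at all laws has $\phi_F\in\phi_0+N$.*
2. *If the maximal correlation of $Z$ and $M$ is at most $1-\gamma$ in every cell, then $\|n_1+n_2\|^2\ge\gamma(\|n_1\|^2+\|n_2\|^2)$, and the gap is at least $\gamma$.*

Thus no such functional has variance below $\sigma_*^2$. By Theorem 1, $\sigma_*^2$ is exactly the infimum over do-calculus formulas.

### 4.2 Length

**Theorem 2.** *There are absolute constants $c,C,\gamma_0>0$ such that, for all $\gamma\in(0,\gamma_0]$ and $L\ge1$, there are two laws $p,p'$ on $\mathcal G_0$ with the following properties. Both have gap at least $\gamma$ and alphabets of size $O(\log L+\gamma^{-1/2})$. Every subtraction-free formula $F$ for $\tau$ of length at most $L$ satisfies*
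$$\sigma_F^2-\sigma_*^2\ \ge\ c\,L^{-C\sqrt\gamma}\,\sigma_0^2\qquad\text{at }p,\tag{1}$$
$$\sigma_F^2\ \ge\ \frac{c}{\sqrt\gamma\,\log(L/\gamma)}\,\sigma_*^2\qquad\text{at }p'.\tag{2}$$

The proof uses only one property of short formulas.

**Lemma 2.** *A subtraction-free formula for $\tau$ of length $L$ has $\mathbb E|\phi_F|\le2L$.*

This is the familiar stability of subtraction-free arithmetic under relative errors. Exponential savings from subtraction are known in algebraic complexity for computing given polynomials [4, 13]. Here no particular function has to be computed: any functional that is correct on the model and has small variance would do.

*Proof Outline of Theorem 2.* Let $Z$ take values in $\{0,1,2,3\}$, and consider the events
$$\Gamma_0=\{0\},\qquad\Gamma_1=\{1,2\},\qquad\Gamma_2=\{1,3\},\qquad\Gamma_3=\{2,3\}.$$
Every distribution of $Z$ satisfies
$$\mathbb P(\Gamma_1)=2-2\,\mathbb P(\Gamma_0)-\mathbb P(\Gamma_2)-\mathbb P(\Gamma_3).\tag{3}$$
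We build a chain of rows. In each, four cells have a mediator that nearly equals the indicator of one of these events. The columns used for $\Gamma_2$ and $\Gamma_3$ are observed very often elsewhere, so those probabilities are nearly known. The column used for $\Gamma_0$ in one row is used for $\Gamma_1$ in the next.

By (3), information about the first row can be borrowed from row $k$ with a coefficient of size $2^k$. Row $k$ is $4^k$ times more common, which offsets this coefficient in the variance. Noise limits the useful range to about $\kappa$ rows, and an $\epsilon$-efficient estimator must use that many. By Lemma 2, a formula of length $L$ can use only $O(\log(L/\gamma))$ of them. $\square$

### 4.3 Depth

The second lower bound allows subtraction and needs no weak overlap.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $\gamma\in(0,1/2]$ and integers $r\ge0$, there is a law on $\mathcal G_0$ with the following properties. Its gap is at least $\gamma$, and $X$ is assigned by a fair coin. Every closed form $F$ for $\tau$ of depth at most $r$ satisfies*
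$$\sigma_F^2-\sigma_*^2\ \ge\ c\exp(-C\,2^r\sqrt\gamma)\,\sigma_0^2 .$$

*Proof Outline.* The likely pairs $(Z,M)$ form a long path, and the efficient correction varies with position along it. A closed form of depth $r$ cannot distinguish positions more than $2^r$ steps from the ends. We show this with the bijective games and locality arguments of finite model theory [7, 8]. $\square$

## 5 Consequences for Formula Selection

**Corollary 1.** *On $\mathcal G_0$, let $\gamma$ and $\epsilon$ be smaller than suitable absolute constants. Suppose a collection of do-calculus formulas must contain an $\epsilon$-efficient member for every law with gap at least $\gamma$. The smallest possible bound on their lengths is $e^{\Theta(\kappa)}$, and the smallest possible bound on their depths is $\Theta(\log\kappa)$. A collection with one member attains both.*

*Proof.* Theorem 1 gives the upper bounds. By (1) and Theorem 3, both $\sqrt\gamma\log L$ and $2^r\sqrt\gamma$ must be at least $C^{-1}\log(c/\epsilon)$. For $\epsilon\le c^2$, this is at least $(2C)^{-1}\log(1/\epsilon)$. $\square$

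**Discussion.** The laws in Theorem 2 defeat all formulas of length at most $L$ simultaneously. The bounds therefore apply to the output of CS-LUCB or CS-SE [9], and of any other rule that selects among such formulas, for any number of arms and samples.

Fixed costs do not remove the obstruction. Suppose each arm costs at least $c_{\min}>0$ per observation, and observing all of $W$ costs $c_{\max}$. By (2) and Theorem 1, the cost-adjusted variance of the selected arm at $p'$ is at least
$$\frac{c_{\min}}{c_{\max}}\cdot\frac{c}{\sqrt\gamma\,\log(L/\gamma)}$$
times the infimum over all do-calculus formulas. Keeping this factor bounded as $\gamma\to0$ requires arms of length $\exp(\Omega(\gamma^{-1/2}))$.

## 6 Discussion

The optimal adjustment set and the g-formula suggest that a good estimator can be found among short formulas. With one hidden variable this can fail, and the worst-case return on longer formulas is a power law with exponent of order $\sqrt\gamma$. The influence function in Theorem 1 can nevertheless be computed with $O(\kappa)$ conditional expectations if intermediate results are stored. This favors giving the bandit arms defined by iterative procedures.

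The results have several limitations. The length bound does not apply to programs that reuse subexpressions, and its example has very small propensity scores. We do not know the optimal length under a fixed overlap bound. On graphs other than $\mathcal G_0$, the benchmark uses only the listed independences, and further constraints may permit a smaller variance. Finally, as in [9], formulas are compared by asymptotic variance at a fixed law.

## A Delayed Proofs

### A.1 Proof of Theorem 1

**An integer polynomial.** Let $P=(I-Q_J)\cdots(I-Q_1)$ and $H=P^*P$. The operator $H$ is self-adjoint, preserves $N$, and is the identity on $N^\perp$.

For a unit vector $f_0\in N$, put $f_j=(I-Q_j)f_{j-1}$ and
$$\Delta=1-\|Pf_0\|^2=\sum_j\|Q_jf_{j-1}\|^2.$$
Then $\|Q_jf_0\|\le\sum_{i\le j}\|Q_if_{i-1}\|\le\sqrt{J\Delta}$. The gap condition gives $\gamma\le J^2\Delta$, so the spectrum of $H$ on $N$ lies in $[0,1-\gamma/J^2]$.

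Let $T_i$ denote the Chebyshev polynomials. Choose $\ell$ with $2J/\sqrt\gamma\le2^\ell<4J/\sqrt\gamma$, and set $V=\prod_{i=0}^{\ell-1}T_{2^i}$. This polynomial has integer coefficients and satisfies $V(1)=1$. By Viète's identity,
$$V(\cos\vartheta)=\prod_{i=0}^{\ell-1}\cos(2^i\vartheta)=\frac{\sin(2^\ell\vartheta)}{2^\ell\sin\vartheta}.$$
Hence $|V|\le1/2$ on $[0,1-\gamma/J^2]$.

The polynomial $q=V^{\lceil\log_4(1/\epsilon)\rceil}$ has degree $k=O(J\kappa)$, and
$$\|q(H)\phi_0\|^2=\sigma_*^2+\|q(H)(\phi_0-\phi_*)\|^2\le\sigma_*^2+\epsilon\sigma_0^2.\tag{4}$$
By the Chebyshev recurrence, the absolute coefficients of $T_i$ sum to at most $3^i$. Those of $q$ therefore sum to at most $3^k$.

**The formula.** Expand $q(H)$ into words in the $Q_j$. In each word, expand all factors but the last into conditional expectations. Since $q(1)=1$, we obtain
$$q(H)=I+\sum_\alpha n_\alpha K_\alpha Q_{j(\alpha)}.$$
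Here each $K_\alpha$ is a product of fewer than $2Jk$ operators $E_{\mathcal S}$. The $n_\alpha$ are integers that do not depend on $p$, and $\sum_\alpha|n_\alpha|\le3^k5^{2Jk}$.

For any positive table $p$, define
$$R_j=\frac{p(\mathcal A_j,\mathcal B_j,\mathcal C_j)\,p(\mathcal C_j)}{p(\mathcal A_j,\mathcal C_j)\,p(\mathcal B_j,\mathcal C_j)},\qquad
\tilde p=p\prod_\alpha\big(K_\alpha R_{j(\alpha)}\big)^{n_\alpha},\qquad
F(p)=F_0\Big(\frac{\tilde p}{\sum_w\tilde p(w)}\Big),$$
with conditional expectations taken under $p$. This is a do-calculus formula. At every law $R_j\equiv1$, so $\tilde p=p$ and $F=\tau$.

Perturb a law to $p(1+th)$, where $\mathbb Eh=0$. Then $R_j=1+tQ_jh+o(t)$. Each $K_\alpha$ fixes constants for every $t$, so
$$K_\alpha R_j=1+tK_\alpha Q_jh+o(t).$$
The normalized $\tilde p$ thus has score $q(H)h$. Since $q(H)$ is self-adjoint, $\phi_F=q(H)\phi_0$. By (4), $F$ is $\epsilon$-efficient.

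**Its size.** For $K_\alpha=E_{\mathcal S_1}\cdots E_{\mathcal S_l}$,
$$(K_\alpha R_j)(w^0)=\sum R_j(w^l)\prod_{i=1}^l\frac{p(w^i)}{p(w^i_{\mathcal S_i})}.$$
The tuple $w^i$ shares the indices of $w^{i-1}$ on $\mathcal S_i$ and has fresh summation indices elsewhere. This expression has length at most $2l+4$, so $F$ has length $e^{O(\kappa)}$.

Each index occurs in an interval of consecutive tuples. Place the sums over the still unassigned indices of the middle tuple outermost. The remaining sum factors into a left part and a right part, and we recurse on both. This keeps the length unchanged and gives depth $O(\log(2+l))$, with a constant depending on the number of observed variables. Substitution into $F_0$ adds a constant to the depth. $\square$

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The range of $Q_1$ consists of the functions of $(A,S,Z)$ with mean zero given $(A,S)$ and given $(A,Z)$. Because $Z\perp S\mid A$, this is the stated description. The case of $Q_2$ is symmetric.

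Let $d=\phi_F-\phi_0$. Then $\sum_wd(w)\dot p(w)=0$ along every differentiable one-sided path of laws starting at $p$. Varying the conditional distribution of $Y$ shows that $d$ does not depend on $Y$. Varying $p(a,s)$ shows that $\mathbb E[d\mid A,S]=0$.

Next, give small probability to a new value of $U$ under which $Z=z_A$ and $M=m_S$, for arbitrary lists $(z_a)$ and $(m_s)$. This yields
$$\sum_{a,s}p(a,s)\,d(a,s,z_a,m_s)=0.$$
Only the $(a,s)$ term involves both $z_a$ and $m_s$. That term is therefore additive:
$$p(a,s)\,d(a,s,z,m)=f_{as}(z)+h_{as}(m).$$
Both summands can be taken centered. The preceding identity then shows that $\sum_sf_{as}$ and $\sum_ah_{as}$ are constant. They are also centered, so they vanish. This proves part 1.

For part 2, bounding the covariance in each cell gives
$$2|\langle n_1,n_2\rangle|\le(1-\gamma)(\|n_1\|^2+\|n_2\|^2),$$
which proves the inequality. Let $\Sigma$ be the map $(n_1,n_2)\mapsto n_1+n_2$ onto $N$. We have shown that $\Sigma^*\Sigma\succeq\gamma I$. Hence $Q_1+Q_2=\Sigma\Sigma^*\succeq\gamma I$ on $N$. $\square$

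*Proof of Lemma 2.* Along $p(1+th)$, every marginal has logarithmic derivative at most $\|h\|_\infty$ in absolute value at $t=0$. Products and quotients add these bounds. Sums of positive terms average the logarithmic derivatives. By induction, a subtraction-free formula of length $l$ has logarithmic derivative at most $l\|h\|_\infty$ in absolute value.

The two parts of $F$ take values in $(0,1)$, so $|\mathbb E[\phi_Fh]|\le L\|h\|_\infty$. Take $h=\operatorname{sign}\phi_F-\mathbb E[\operatorname{sign}\phi_F]$. $\square$

### A.3 Proof of Theorem 2

Take $\gamma_0=2400^{-2}$ and write $\rho=1-\gamma$.

Give $Z$ the distribution $(2,1,1,1)/5$, under which each $\Gamma_i$ has probability $2/5$. Let $\xi_i$ be the indicator of $\Gamma_i$, standardized to mean zero and variance one. Then
$$\xi_1+\xi_2+\xi_3+2\xi_0=0.$$
The Gram matrix of $\xi_1,\xi_2,\xi_3$ has off-diagonal entries $1/6$ and smallest eigenvalue $5/6$.

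**Step 1: The cost of one row.** Define the quadratic form
$$\Psi(y,y')=\min_{v,v'}\Big\{\frac{\rho^2}4\big\|y\xi_1+v\xi_2+v'\xi_3+2y'\xi_0\big\|^2+(1-\rho^2)(y^2+v^2+v'^2+4y'^2)\Big\}.$$
The vector inside the norm equals $(y-y')\xi_1+(v-y')\xi_2+(v'-y')\xi_3$. The Gram bound and the choice $v=v'=y'$ give
$$\tfrac1{20}(y-y')^2+\gamma y^2\ \le\ \Psi(y,y')\ \le\ \tfrac14(y-y')^2+2\gamma(y^2+6y'^2).\tag{5}$$

The map $\omega\mapsto\min_{y'}\{\Psi(1,y')+\omega y'^2\}$ is continuous on $[0,\infty)$ and takes values in $[\gamma,\Psi(1,0)]$. Let $\omega>0$ be a fixed point and $\theta$ the corresponding minimizer.

Testing $y'=1-\sqrt\gamma$ gives $\omega\le15\sqrt\gamma$. Also $\omega(1-\theta^2)=\Psi(1,\theta)>0$, so $|\theta|<1$. By (5), $(1-\theta)^2/20\le2\omega(1-\theta)$. In summary,
$$\omega\le15\sqrt\gamma,\qquad \tfrac34\le1-600\sqrt\gamma\le\theta<1.\tag{6}$$
Put
$$k_0=\lceil\log_{3/2}(120L/\gamma)\rceil,\qquad n=k_0+\lceil\gamma^{-1/2}\rceil.$$

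**Step 2: The law.** The rows are $*,0,\dots,n-1$. The values of $B$ are $b_0,\dots,b_n$ and $b'_0,\dots,b'_{n-1}$. Row $k$ has four *active* cells, each associated with an event:

| Column | $(b_k,1)$ | $(b'_k,0)$ | $(b'_k,1)$ | $(b_{k+1},1)$ |
|---|---|---|---|---|
| Event | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ | $\Gamma_0$ |

The hidden variable is $U=((Z_a)_a,(M_s)_s)$, and we set $Z=Z_A$ and $M=M_S$. Each $Z_a$ has the distribution above, and each $M_s$ is Bernoulli$(2/5)$.

In an active cell with event $\Gamma_i$, we prescribe the following joint distribution. With probability $\rho$, $M_s=\mathbf 1\{Z_a\in\Gamma_i\}$. Otherwise, $M_s$ is an independent Bernoulli$(2/5)$ draw.

Viewed as edges between rows and columns, the active cells form a tree. We realize the prescribed pairs by a Markov distribution on this tree. All other components of $U$, including $Z_*$, are independent. By data processing, the maximal correlation is at most $\rho$ in every cell. Lemma 1 shows that the gap is at least $\gamma$.

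For a parameter $\beta\in\{\omega,1\}$ and a small $\zeta>0$, assign cell probabilities as follows.

| Cell | Probability |
|---|---|
| each active cell of row $k$ | $4^k\zeta$ |
| the *source* $(*,(b_0,1))$ | $\zeta/\beta$ |
| the *terminal* $(*,(b_n,1))$ | $4^n\zeta/\omega$ |
| $(*,(b_0,0))$ | $1/2-\zeta/\beta$ |
| the $2n$ cells $(*,(b'_k,x))$ | equal shares of the remaining mass |
| every other cell, called *idle* | $\zeta^2$ |

In the source cell, $Y=M$ with probability $\rho$, and otherwise $Y$ is an independent Bernoulli$(2/5)$ draw. In every other cell, $Y$ is an independent Bernoulli$(2/5)$ draw. The resulting law is strictly positive.

All limits below are as $\zeta\to0$ with the other parameters fixed.

**Step 3: The variance of an arbitrary formula.** The mean of $Y$ is $2/5$ in every cell, so
$$\phi_0=\frac{(2X-1)(Y-2/5)}{p(X\mid A,B)}.$$
Let $\chi$ be the standardized version of $M$, and let $g=\rho\sqrt6/10\ge1/5$. Then $\mathbb E[\phi_0\mid A,S,Z,M]$ equals $g\chi/p(A,S)$ in the source cell and zero elsewhere.

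The cell $(a,(b,x))$ contributes $\frac6{25}\,p(a,b)^2/p(a,b,x)$ to $\sigma_0^2$. This stays bounded for every cell except the source. Writing $\nu=\mathbb E[\operatorname{var}(\phi_0\mid A,S,Z,M)]$, we obtain
$$\zeta\sigma_0^2\to g^2\beta/\rho^2,\qquad \zeta\nu\to g^2\beta(\rho^{-2}-1)\le3\gamma g^2\beta.\tag{7}$$

Since $M$ is binary, Lemma 1 gives
$$\mathbb E[\phi_F\mid A,S,Z,M]=\frac{f_{AS}(Z)+t_{AS}\chi}{p(A,S)}.$$
The functions $f_{as}$ sum to zero in each row. The numbers $t_{as}$ sum to $g$ in column $(b_0,1)$ and to zero in every other column. Call such arrays $t$ *feasible*.

Let $e_{as}(Z)=\mathbb E[\chi\mid Z,a,s]$. It equals $\rho\xi_i$ in an active cell with event $\Gamma_i$, vanishes in row $*$, and always has norm at most $\rho$. Within a cell,
$$\mathbb E(f+t\chi)^2=\|f+te\|^2+t^2(1-\|e\|^2).$$
Minimizing over the $f_{as}$ in each row by Cauchy–Schwarz gives
$$\sigma_F^2\ge\nu+D(t),\qquad \sigma_*^2=\nu+\min_{t\text{ feasible}}D(t),\tag{8}$$
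where
$$D(t)=\sum_a\frac{\|\sum_st_{as}e_{as}\|^2}{p(a)}+\sum_{a,s}\frac{t_{as}^2(1-\|e_{as}\|^2)}{p(a,s)}.$$

We now use the length of $F$. Within any cell, $|\chi-e|\le3$, so
$$\gamma|t|\le|t|(1-\|e\|^2)=\big|\mathbb E[(f+t\chi)(\chi-e)]\big|\le3\,\mathbb E|f+t\chi|.$$
By Jensen's inequality, the last within-cell expectation is at most $\mathbb E|\phi_F|$. Lemma 2 therefore implies
$$|t_{as}|\le6L/\gamma\quad\text{in every cell}.\tag{9}$$

**Step 4: Reduction to a chain.** Consider a feasible array that vanishes on the idle cells. Write its entry in cell $(k,(b_k,1))$ as $g(-2)^ky_k$, and its terminal entry as $g(-2)^ny_n$.

The column sums force the source entry to be $g(1-y_0)$. They also force the entry in $(k,(b_{k+1},1))$ to be $g(-2)^k\cdot2y_{k+1}$. The two other active entries of row $k$ are unconstrained, because row $*$ can cancel them at a cost of $O(\zeta)$ in $\zeta D$.

Minimizing the limit of $\zeta D/g^2$ over those entries gives
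$$\mathcal E(y)=\beta(1-y_0)^2+\sum_{k=0}^{n-1}\Psi(y_k,y_{k+1})+\omega y_n^2 .$$
Substituting a minimizer of $\mathcal E$ into (8) shows that
$$\limsup\ \zeta(\sigma_*^2-\nu)\le g^2\min_y\mathcal E(y).\tag{10}$$

For the other direction, the feasible arrays satisfying (9) form a compact set that does not depend on $\zeta$. An idle entry contributes at least $\gamma t_{as}^2/\zeta$ to $\zeta D$. Hence every limit point of such arrays along which $\zeta D$ stays bounded vanishes on the idle cells.

At such a limit point, (9) gives $|y_k|\le30L2^{-k}/\gamma$. Since $2\theta\ge3/2$, the choice of $k_0$ implies
$$|y_k|\le\theta^k/4\qquad\text{for }k\ge k_0.\tag{11}$$
Passing to convergent subsequences and dropping nonnegative terms, we conclude that
$$\liminf\ \zeta\inf_F(\sigma_F^2-\nu)\ge g^2\min\{\mathcal E(y):y\text{ satisfies (11)}\}.\tag{12}$$
The infimum is over all subtraction-free formulas for $\tau$ of length at most $L$.

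**Step 5: Proof of (1).** By backward induction from the definition of $\omega$, the minimum of $\mathcal E$ for fixed $y_0$ is
$$\beta(1-y_0)^2+\omega y_0^2,$$
attained at $y_k=\theta^ky_0$.

Take $\beta=\omega$. The global minimizer is then $y_k^*=\theta^k/2$. The difference $\mathcal E(y)-\mathcal E(y^*)$ is the homogeneous quadratic part of $\mathcal E$ evaluated at $y-y^*$. For $y$ satisfying (11), inequality (5) gives
$$\mathcal E(y)-\mathcal E(y^*)\ \ge\ \gamma\sum_{k=k_0}^{n-1}(y_k-y_k^*)^2\ \ge\ \frac{\sqrt\gamma\,\theta^{2n}}{16}.$$
By (6) and (7), $\lim\zeta\sigma_0^2\le30g^2\sqrt\gamma$. Combining (10) and (12), for sufficiently small $\zeta$ every $F$ satisfies
$$\sigma_F^2-\sigma_*^2\ge\frac{\theta^{2n}}{500}\,\sigma_0^2.$$
Finally, (6) gives $\theta\ge e^{-1200\sqrt\gamma}$. Since $\sqrt\gamma\log(1/\gamma)$ is bounded, $n\sqrt\gamma=O(1+\sqrt\gamma\log L)$. This proves (1).

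**Step 6: Proof of (2).** Take $\beta=1$. The choice $y_k=\theta^k$ gives $\mathcal E(y)=\omega$. By (6), (7) and (10),
$$\limsup\zeta\sigma_*^2\le g^2(\omega+3\gamma)\le18g^2\sqrt\gamma.$$
If $y$ satisfies (11), then $|y_{k_0}|\le1/4$. By (5) and Cauchy–Schwarz,
$$\mathcal E(y)\ge(1-y_0)^2+\frac1{20}\sum_{k<k_0}(y_k-y_{k+1})^2\ge\frac{(3/4)^2}{1+20k_0}.$$
Since $k_0=O(\log(L/\gamma))$, inequality (12) proves (2) for sufficiently small $\zeta$.

In both cases the alphabets have size $O(n)=O(\log L+\gamma^{-1/2})$. $\square$

### A.4 Proof of Theorem 3

**The law.** Define $\lambda>0$ by $\cosh\lambda=1/(1-\gamma)$, so that $\lambda^2\le\sinh^2\lambda\le8\gamma$. Let $n$ be the least multiple of 8 that is at least $\max\{16\cdot2^r,2/\lambda\}$.

Let $B$ be constant, and let $A$ and $X$ be independent fair coins. The variables $Z$ and $M$ take values in $\{0,\dots,n-1\}$. Call $(i,i)$ a positive edge, and call $(i,i+1)$, for $i\le n-2$, a negative edge.

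Generate $(Z,M)$ and a sign $G$, independently of $(A,X)$, as follows.

- With probability $1-\gamma$, draw a uniform edge together with its sign.
- Otherwise, draw $Z$ and $M$ independently from the same two marginals, and draw a fair sign.

Set $2Y-1=(2A-1)G$. This positive law is generated by $\mathcal G_0$ with $U=(Z,M)$. The maximal correlation is at most $1-\gamma$, so the gap is at least $\gamma$. With $\eta=(2A-1)(2X-1)$, we have
$$\phi_0=\eta(G-\mathbb EG),\qquad\sigma_0^2\le1.$$

**The efficient correction.** Place the value $Z=i$ at position $2i+1$ and the value $M=j$ at position $2j$. The edges then join consecutive positions of the path $0,\dots,2n-1$. Put
$$u(k)=\frac{\sinh(\lambda(k-n+\frac12))}{\sinh\lambda\,\cosh(\lambda(n-\frac12))}.$$
Let $\bar u(k)$ be the average of $u$ over the neighbors of $k$. By the addition formula for $\sinh$, the quantity $u(k)-(1-\gamma)\bar u(k)$ is zero in the interior. It equals $1-\gamma$ at $k=2n-1$ and $-(1-\gamma)$ at $k=0$.

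Also,
$$\mathbb E[G\mid Z]=(1-\gamma)\mathbf 1\{Z=n-1\},\qquad\mathbb E[G\mid M]=(1-\gamma)\mathbf 1\{M=0\}.$$
It follows that $G-u(2Z+1)+u(2M)$ has constant conditional mean given $Z$ and given $M$. By Lemma 1, the projection of $\phi_0$ onto $N$ is therefore $\eta$ times the centered version of $u(2Z+1)-u(2M)$.

**Locality.** Identify both alphabets with $\mathbb Z_n$. Call two tuples $z,z'$ over $\mathbb Z_n$ *$d$-similar* if $z_a-z_b=z'_a-z'_b$ whenever either side has a representative in $[-2^d,2^d]$.

Suppose that $z,z'$ are $d$-similar with $d\ge1$. The rule
$$\pi(z_a+e)=z'_a+e,\qquad|e|\le2^{d-1},$$
is a well-defined bijection between their neighborhoods. Extend it to a bijection of $\mathbb Z_n$. Then $(z,t)$ and $(z',\pi(t))$ are $(d-1)$-similar for every $t$.

Now consider the table $(1-t)p+t\delta_w$, where $w$ has $Z=i$ and $M=j$ and its other coordinates are fixed. An entry with $(Z,M)=(z,m)$ is determined by its other coordinates and by which differences among $0,i,j,z,m$ equal $-1$, $0$ or $1$.

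By induction, a subexpression of depth at most $d$ has the same value in two such tables whenever the following conditions hold:

- the tuples consisting of $0,i,j$ and its free $Z$- and $M$-indices are $d$-similar;
- its other free indices agree.

Indeed, this holds for entries and equality tests, and it is preserved by applying functions. For a sum over $Z$ or $M$, match terms by $\pi$. For any other sum, match them by the identity.

Differentiating in $t$ shows that $\phi_F(w)$ is the same for all $(i,j)$ such that $0,i,j$ are at pairwise cyclic distances greater than $2^r$. The function $\phi_0$ does not depend on $(i,j)$. In the notation of Lemma 1, $f_{as}(i)+h_{as}(j)$ is therefore constant over these pairs.

Since $n\ge16\cdot2^r$, any two indices $i,i'\in(2^r,n-2^r)$ have a common admissible $j$. Hence each $f_{as}$ is constant on this interval.

**The excess variance.** The two index sets $[n/8,n/4)$ and $[3n/4,7n/8)$ lie in that interval. Each has probability at least $1/8$ under the distribution of $Z$. On the first, $u(2i+1)\le0$. On the second, since $\lambda n\ge2$,
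$$u(2i+1)\ge\Delta:=\frac{e^{-\lambda n}}{\sinh\lambda}.$$
In each cell and on these two sets, the component $n_1$ of $\phi_F-\phi_*$ equals $\pm u(2Z+1)$ plus a constant. Thus $\|n_1\|^2\ge\Delta^2/16$. Lemma 1 gives
$$\sigma_F^2-\sigma_*^2=\|\phi_F-\phi_*\|^2\ge\frac{\gamma\Delta^2}{16}\ge\frac{e^{-2\lambda n}}{128}.$$
The theorem follows from $\lambda n\le2+24\cdot2^r\sqrt{8\gamma}$ and $\sigma_0^2\le1$. $\square$
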